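# Keeping Every Midpoint Inside the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

A record in $\mathbb R^d$ with $k$ missing features can be viewed as a $k$-flat. Any $r$ flats from one cluster give a least-squares estimate of its center, and for $r=2$ this estimate is their midpoint. We ask how likely it is that **all** the estimates produced by $n$ random flats stay inside a given convex body. For all $1\le k<d$ and $r\ge2$, we show that the probability lies between $(cn^{-\alpha})^n$ and $(Cn^{-\alpha})^n$, where
$$\alpha=\frac{(r-1)(d-k)}{|r(d-k)-d|+1}.$$
This extends Sulanke's 1965 bound for lines in the plane to all dimensions and codimensions, with a matching lower bound. In particular, $n$ random hyperplanes cut a convex body into the largest possible number of pieces with probability $n^{-(d-1)n}e^{O(n)}$. We also determine, to the same precision, the whole lower tail of the number of outlying estimates.

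## 1 Introduction

Daltrophe, Dolev and Lotker [7] model a cluster of incomplete records as a family of random flats meeting a ball. They locate the ball by computing the midpoint of every pair of flats. In their simulations most midpoints fall inside the ball, but two nearly parallel flats can have a distant midpoint. How likely is it that no midpoint escapes?

For lines in the plane, the midpoint is the crossing point. Here the appendix of [7] recalls a result of Sulanke [20]: all crossings of $n$ random lines meeting a convex domain lie inside it with probability less than $\frac{n!}{(2n)!}(bL/2)^n$, where $L$ is the perimeter and $b$ is the maximal curvature. This has the form $(C/n)^n$. The higher-dimensional formulas collected in that appendix concern a single intersection. We know of no higher-dimensional analogue of Sulanke's bound, even for planes in $\mathbb R^3$.

One way to confine all midpoints is for every flat to pass very near a common point. The difficulty is to show that nothing else is much more likely. For example, the directions of the flats might form a special configuration that avoids nearly degenerate tuples.

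### Our contributions.

We treat midpoints and intersections together. For flats $P_1,\dots,P_r$, let $\operatorname{mid}(P_1,\dots,P_r)$ be the set of minimizers of $\sum_i\operatorname{dist}(x,P_i)^2$. If the flats have a common point, this set is their intersection. For two $k$-flats in general position with $k\le d/2$, it is the midpoint used in [7].

Given a convex body $K$, call a set of $r$ flats an *outlier* if its set of minimizers misses $K$. Put
$$q=d-k,\qquad \beta=|rq-d|+1,\qquad \alpha=\frac{(r-1)q}{\beta}.$$

**Theorem 1.** *Fix $1\le k<d$, $r\ge2$ and a convex body $K\subset\mathbb R^d$. Draw $n$ independent $k$-flats from a distribution satisfying the assumptions of Section 2, for example the invariant distribution on flats meeting $K$. Let $\pi_n$ be the probability that there is no outlier. There are constants $c,C>0$ such that, for all $n\ge 1$,*
$$\left(c\,n^{-\alpha}\right)^n\le\pi_n\le\left(C\,n^{-\alpha}\right)^n.$$

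*Remarks:*

- For pairwise midpoints with $k\le d/2$, the exponent is $\alpha=(d-k)/(d-2k+1)$. For lines it equals $1$ in every dimension.
- For the vertices of a hyperplane arrangement ($k=d-1$, $r=d$), it is $\alpha=d-1$. Almost surely, $n\ge d$ hyperplanes have no outlier exactly when they cut $K$ into the maximal number $\sum_{i\le d}\binom ni$ of pieces.
- Allowing $m$ outliers replaces $n^{-\alpha}$ by $((n+m)/n^r)^{q/\beta}$. Thus tolerating $n$ outliers gains only an exponential factor.

Section 2 fixes the model and lists the tools. Section 3 proves Theorem 1. Section 4 allows outliers, and Section 5 finds the typical distance of the farthest midpoint. Section 6 discusses earlier work. A determinant estimate is proved in the Appendix.

## 2 Preliminaries

### General notation.

We write $\mathbb B^d$ for the closed unit ball and $\|\cdot\|$ for the Euclidean or operator norm. The positive constants $c,C$ may change from line to line. They depend only on $d,k,r$ and, in Theorems 1 and 2, on $K$ and the distribution.

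For matrices $A_1,\dots,A_j$ of equal size, $M(A_1,\dots,A_j)$ denotes the matrix obtained by stacking $A_2-A_1,\dots,A_j-A_1$ vertically. The product of its singular values is $D(A_1,\dots,A_j)$. An $\ell\times h$ matrix has $\min(\ell,h)$ singular values, and $\sigma(\cdot)$ denotes the smallest.

### Grassmannians.

Let $A(d,k)$ be the space of $k$-flats, and let $\Omega$ be the set of flats meeting $\mathbb B^d$. Let $\mu$ be the motion-invariant measure on $A(d,k)$ with $\mu(\Omega)=1$. The flats meeting a ball of radius $\rho$ have measure $\rho^q$. When flats are written as graphs of affine maps, $\mu$ has a continuous density in the coefficients.

### Geometric and probabilistic definitions.

Let $\Pi_i$ be the orthogonal projection onto the normal space of $P_i$, and let $p_i$ be the point of $P_i$ nearest the origin. Then $\operatorname{dist}(x,P_i)=\|\Pi_ix-p_i\|$. Hence $\operatorname{mid}(P_1,\dots,P_r)$ is the solution set of
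$$\Big(\sum_i\Pi_i\Big)x=\sum_ip_i.\tag{1}$$
An $r$-tuple is *bad* if this set misses $\mathbb B^d$. A finite set of flats is *free* if no $r$ distinct members form a bad tuple.

We use three standard tools.

* **Loomis–Whitney inequality** [9]. In a product measure space, let $E_1,\dots,E_l$ be sets such that $E_i$ depends only on the coordinates in $I_i$. Suppose every coordinate belongs to exactly $t$ of the sets $I_i$. Then $|\bigcap_i E_i|^t\le\prod_i|E_i|$, where each $E_i$ on the right is measured in its own coordinates.
* **Local lemma** [1]. Consider $N$ events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $\Delta$ of the events, itself included. If $2ep\Delta\le1$, then with probability at least $e^{-2epN}$ none occurs.
* **Poisson processes** [15]. The Mecke formula states that
$$\operatorname E\sum_{x}f(x,\eta)=\int\operatorname Ef(x,\eta\cup x)\,d\lambda^j(x)$$
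for $f\ge0$, where $\eta$ has intensity measure $\lambda$ and the sum is over ordered $j$-tuples of distinct points of $\eta$. The Harris inequality states that bounded decreasing functions of $\eta$ have nonnegative covariance.

### Model assumptions.

The flats are independent, and their common distribution $\mathbb Q$ satisfies two conditions:

- $\mathbb Q$ has a bounded density with respect to $\mu$.
- This density is bounded away from zero on the flats meeting some ball $B(x_0,\rho_0)\subset K$.

Besides the invariant distribution, this covers Gaussian flats $\{Gt+a:t\in\mathbb R^k\}$, where $G$ has independent standard normal entries and $a$ is an independent isotropic normal vector.

## 3 Confining the midpoints of $k$-flats

The lower bound follows from a tail estimate for one tuple (Lemma 1). For the upper bound, we first show that every set of flats contains many well-distributed bad tuples (Lemmas 2 and 3). We deduce that a few members of a free family confine the others to a set of half the measure (Lemma 4), and then iterate. Two auxiliary propositions are proved at the end of the section.

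**Lemma 1.** *Let $P_1,P_2,\dots$ be independent with distribution $\mu|_\Omega$. For $R>0$,*
$$\Pr\big(\operatorname{dist}(0,\operatorname{mid}(P_1,\dots,P_r))>R\big)\le CR^{-\beta}.$$
*If $R\ge Cn^{(r-1)/\beta}$, then with probability at least $e^{-n}$ this distance is at most $R$ for every $r$-subset of $P_1,\dots,P_n$.*

*Proof.* Write $P_i=\{x:T_ix=b_i\}$, where the rows of $T_i$ form a uniformly random orthonormal basis of the normal space. Then $\|b_i\|\le1$. Stack the $T_i$ into an $rq\times d$ matrix $T$. The least-squares solution of smallest norm has norm at most $\sqrt r/\sigma(T)$.

Let $G$ be a standard Gaussian $rq\times d$ matrix. By the polar decomposition of each block, $G$ has the law of $\Gamma T$, where $\Gamma$ is block diagonal and independent of $T$. Since $\Pr(\|\Gamma\|\le1)>0$, we get
$$\Pr(\sigma(T)\le u)\le C\Pr(\sigma(G)\le u).$$
Transpose $G$ if necessary, so that it has at least as many rows as columns. If $\sigma(G)\le u$, some column is within distance $Cu$ of the span of the others. That distance is distributed as the length of a standard Gaussian vector in $\mathbb R^\beta$. The probability is therefore at most $Cu^\beta$.

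The second assertion follows from the local lemma with $\Delta=rn^{r-1}$. ∎

The next lemma is the main geometric step. It makes no regularity assumption on the set $\mathcal A$.

**Lemma 2.** *Let $\mathcal A\subset\Omega$ be a Borel set with $\mu(\mathcal A)=a>0$, and put $\nu=\mu|_{\mathcal A}/a$. There is a symmetric measurable function $w:\mathcal A^r\to[0,\infty)$, positive only on bad tuples, such that $\int w\,d\nu^r\ge c$ and*
$$\int w(P_1,\dots,P_r)\,d\nu(P_{j+1})\cdots d\nu(P_r)\le Ca^{-(j-1)/\alpha}\tag{2}$$
*for all $1\le j\le r$ and all $P_1,\dots,P_j\in\mathcal A$.*

*Proof.* We choose a random location outside the ball, and then choose $r$ flats that nearly meet there.

*Coordinates.* Every flat is a graph over some coordinate $k$-space with slopes in $[-1,1]$. To see this, take a largest minor of a basis of its direction space and apply Cramer's rule. After permuting coordinates, a subset $\mathcal A'\subset\mathcal A$ with $\nu(\mathcal A')\ge\binom dk^{-1}$ consists of such graphs over the first $k$ coordinates.

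Set $h=\min(k,(r-1)q)$ and $g=k-h+1$. Checking the two cases of the minimum gives
$$\beta=g\big((r-1)q-h+1\big).\tag{3}$$
Write points as $(t,u,y)\in\mathbb R^h\times\mathbb R^{g-1}\times\mathbb R^q$, and put $\bar u=(u,1)$. A flat in $\mathcal A'$ has an equation
$$y=At+B\bar u,\qquad A\in[-1,1]^{q\times h},\quad B\in[-C,C]^{q\times g}.$$
On $\mathcal A'$, the density of $\nu$ in the variables $(A,B)$ is at most $C/a$.

*The weight.* Let $Z_0$ be the $h\times g$ matrix with entry $6$ in position $(1,g)$ and zeros elsewhere. Let $\mathcal Z=\{Z:\|Z-Z_0\|\le1\}$. Partition $\mathbb R^{q\times g}$ into cubes $U$ of side $\varepsilon\le1$. For $Z\in\mathcal Z$ define
$$\mathcal A_{Z,U}=\{P\in\mathcal A':AZ+B\in U\},\qquad \kappa_{Z,U}=\nu(\mathcal A_{Z,U}).$$
For each $Z$, at most $C\varepsilon^{-qg}$ of these sets are nonempty. Call $U$ *heavy* if $\kappa_{Z,U}\ge c_0\varepsilon^{qg}$. For small enough $c_0$, the heavy cubes have total mass at least $c$.

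The map $(A,B)\mapsto(A,AZ+B)$ preserves volume. Therefore, when $\nu$ is conditioned on $\mathcal A_{Z,U}$ with $U$ heavy, the matrix $A$ has density at most
$$\frac{C\varepsilon^{qg}}{a\,\kappa_{Z,U}}\le \frac Ca.$$
By Proposition 2 below, with probability at least $c$, a sample of $r$ independent flats from this conditional law satisfies
$$D(A_{i_1},\dots,A_{i_j})\ge c_1a^{\gamma_j},\qquad\gamma_j=\min\Big(\frac{j-1}h,\frac1q\Big),\tag{4}$$
for all $2\le j\le r$ and all distinct $i_1,\dots,i_j$. The constants so far do not depend on $\varepsilon$.

Now take $\varepsilon=c_2a^{1/q}$, with $c_2$ small, and set
$$w(P_1,\dots,P_r)=\mathbf 1\{(4)\text{ holds}\}\int_{\mathcal Z}\sum_{U\text{ heavy}}\kappa_{Z,U}^{1-r}\,\mathbf 1\{P_1,\dots,P_r\in\mathcal A_{Z,U}\}\,dZ.$$
This function is symmetric, and $\int w\,d\nu^r\ge c$.

*The tuples are bad.* Suppose $w>0$, and choose $Z,U$ with all $P_i\in\mathcal A_{Z,U}$. The matrix $M=M(A_1,\dots,A_r)$ has bounded entries, and $\gamma_r=1/q$. So (4) gives $\sigma(M)\ge ca^{1/q}$. By the choice of $c_2$, the ratio $\varepsilon/\sigma(M)$ is as small as we wish.

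First suppose $(r-1)q=h$, so that $M$ is square. Put $B'=M(B_1,\dots,B_r)$. The flats intersect, and on their intersection $t=Z^*\bar u$, where $Z^*=-M^{-1}B'$. Since $\|MZ+B'\|\le C\varepsilon$, we have $\|Z^*-Z\|\le1$. Thus $\|u\|\le1$ forces $\|t\|\ge6-2\sqrt2>1$. The intersection misses $\mathbb B^d$.

Otherwise $h=k$ and $g=1$. The point $x=(Z,A_1Z+B_1)$ has norm at least $5$ and is within $C\varepsilon$ of each $P_i$. Let $x^*$ be any minimizer, and write $x-x^*=(\tau,\upsilon)\in\mathbb R^k\times\mathbb R^q$. By (1),
$$c\sum_i\|\upsilon-A_i\tau\|^2\le\sum_i\|\Pi_i(x-x^*)\|^2\le\sum_i\operatorname{dist}(x,P_i)^2\le C\varepsilon^2.$$
Hence $\|M\tau\|\le C\varepsilon$, and $\|x-x^*\|\le C\varepsilon/\sigma(M)\le1$. Again the tuple is bad.

*The marginals.* For $j=1$, the left side of (2) is at most the volume of $\mathcal Z$.

Let $j\ge2$ and $\ell=(j-1)q$. We may assume that $A_1,\dots,A_j$ satisfy (4). The left side of (2) is at most $C\varepsilon^{-\ell g}$ times the volume of
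$$\{Z\in\mathcal Z:\|M(A_1,\dots,A_j)Z+M(B_1,\dots,B_j)\|\le C\varepsilon\}.$$
By the singular value decomposition and the boundedness of $\mathcal Z$, each column of such a $Z$ lies in a fixed box of volume at most $C\varepsilon^{\min(\ell,h)}/D(A_1,\dots,A_j)$. We obtain the bound
$$C\big(\varepsilon^{\min(\ell,h)-\ell}a^{-\gamma_j}\big)^g\le C\,a^{-(j-1)\,g\,\chi(\max(\ell,h))},\qquad\chi(x)=1-\frac{h-1}x.$$
The function $\chi$ is nondecreasing, and $\max(\ell,h)\le(r-1)q$. By (3), $g\,\chi((r-1)q)=1/\alpha$. Since $a\le1$, this proves (2). ∎

We convert the weight into a probability bound by Janson's argument [13].

**Lemma 3.** *In the setting of Lemma 2, let $\eta$ be a Poisson process with intensity measure $L\nu$. For a constant $c_*>0$,*
$$\Pr(\eta\text{ is free})\le\exp\big(-c_*L\min(1,La^{1/\alpha})^{r-1}\big).$$

*Proof.* Let $W(\eta)$ be the sum of $w$ over ordered $r$-tuples of distinct members of $\eta$. For $x\in\mathcal A^r$, put $Y_x=W(\eta\cup x)-W(\eta)$. Both $W$ and $Y_x$ increase with $\eta$. The Mecke formula and (2) give
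$$\operatorname EY_x\le C\sum_{j=1}^rL^{r-j}a^{-(j-1)/\alpha}\le CL^{r-1}\min(1,La^{1/\alpha})^{1-r}=:\Lambda.$$
Let $\psi(s)=\operatorname Ee^{-sW}$. The Mecke formula, followed by the inequalities of Harris and Jensen, gives
$$-\psi'(s)=L^r\int w(x)\operatorname E\big[e^{-sW}e^{-sY_x}\big]\,d\nu^r(x)\ge cL^r\psi(s)e^{-s\Lambda}.$$
Divide by $\psi(s)$ and integrate over $s>0$. This yields $\Pr(W=0)\le\exp(-cL^r/\Lambda)$. Every free set has $W=0$. ∎

The next lemma adapts the container argument of Campos and Samotij [6, Theorem B] to Poisson processes.

**Lemma 4.** *There is a constant $\delta\in(0,1)$ with the following property. Let $0<a\le1$, and let $\mathcal A\subset\Omega$ be a Borel set with $\mu(\mathcal A)\le a$. One can measurably assign to each finite $S\subset\mathcal A$ a set $\mathcal A[S]\subset\mathcal A$ so that:*

1. *every finite free set $I\subset\mathcal A$ has a subset $S$ with $|S|\le a^{-1/\alpha}/\delta$ and $I\setminus S\subset\mathcal A[S]$;*
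2. *$\mu(\mathcal A[S])\le a/2$ for every $S$.*

*Proof.* Put $\lambda=a^{-1-1/\alpha}$, and let $\eta$ be a Poisson process with intensity measure $\lambda\mu|_{\mathcal A}$. Define $\varphi(S)=\Pr(S\cup\eta\text{ is free})$. If $S$ is not free, let $\mathcal A[S]=\emptyset$. If $S$ is free, then
$$\varphi(S)\ge\Pr(\eta=\emptyset)\ge\exp(-a^{-1/\alpha}),\tag{5}$$
and we set
$$\mathcal A[S]=\{P\in\mathcal A:\varphi(S\cup\{P\})\ge(1-\delta)\varphi(S)\}.$$

Given $I$, choose $S\subset I$ maximal under inclusion subject to $\varphi(S)\le(1-\delta)^{|S|}$. The empty set satisfies this inequality, so such an $S$ exists. Maximality gives $I\setminus S\subset\mathcal A[S]$, and (5) gives the bound on $|S|$.

For the second assertion, suppose that $S$ is free and $a'=\mu(\mathcal A[S])>a/2$. Put $\eta'=\eta\cap\mathcal A[S]$ and $L=\lambda a'$. By the Mecke formula,
$$\operatorname E\big[\,|\eta'|\ \big|\ S\cup\eta\text{ is free}\big]=\lambda\int_{\mathcal A[S]}\frac{\varphi(S\cup\{P\})}{\varphi(S)}\,d\mu(P)\ge(1-\delta)L.$$
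Now fix $\eta\setminus\eta'$. The event that $S\cup\eta$ is free is then a decreasing event for $\eta'$, and it implies that $\eta'$ is free. Apply Proposition 1 below and average over $\eta\setminus\eta'$. This bounds the same conditional expectation above by $L+\log\Pr(\eta'\text{ is free})$. Consequently,
$$\Pr(\eta'\text{ is free})\ge e^{-\delta L}.$$
On the other hand, $L(a')^{1/\alpha}>2^{-1-1/\alpha}$. We therefore contradict Lemma 3 if $\delta<c_*2^{-(1+1/\alpha)(r-1)}$. ∎

*Proof of Theorem 1.* By adjusting the constants, we may assume $n>r$.

*Lower bound.* Let $R\ge1$, and restrict all flats to those meeting $B(x_0,\rho_0/R)$. On this set, $\mathbb Q$ is at least $cR^{-q}$ times the normalized invariant measure. Rescaling gives, for every $m\ge0$,
$$\Pr(\text{at most }m\text{ outliers})\ge(cR^{-q})^n\,\Pr\nolimits_{\mu|_\Omega}\big(\operatorname{dist}(0,\operatorname{mid})>R\text{ for at most }m\text{ of the }r\text{-subsets}\big).\tag{6}$$
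Take $m=0$ and $R=Cn^{(r-1)/\beta}$, and apply Lemma 1.

*Upper bound.* After a similarity, $K$ lies in the ball of radius $1/(2r)$ about the origin. Suppose there is no outlier. By (1), any $r$ of the points $p_i$ have a sum of norm at most $1/2$. Comparing two sums that differ in one term gives $\|p_i-p_l\|\le1$. Hence $r\|p_i\|\le\frac12+(r-1)$, and all flats belong to $\Omega$. They also form a free set. Since $\mathbb Q$ has bounded density, it suffices to bound the probability that $n$ independent flats from $\mu|_\Omega$ are free.

Let $J=\lfloor\alpha\log_2n\rfloor$. Start with $\mathcal A_0=\Omega$ and a free set $I_0=\{P_1,\dots,P_n\}$. For $i=0,\dots,J-1$, apply Lemma 4 with $a=2^{-i}$ to obtain $S_i\subset I_i$, and put
$$I_{i+1}=I_i\setminus S_i,\qquad\mathcal A_{i+1}=\mathcal A_i[S_i].$$
Finally put $S_J=I_J$. Give the index $l$ the *level* $i(l)=i$ when $P_l\in S_i$. Since $2^{J/\alpha}\le n$,
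$$\sum_{l=1}^n(J-i(l))=\sum_{i<J}(J-i)|S_i|\le\frac n\delta\sum_{j\ge1}j2^{-j/\alpha}\le bn$$
for an integer constant $b$. So there are at most $\binom{bn+n}{n}\le2^{(b+1)n}$ possible level vectors.

Fix one such vector, and reveal the flats in increasing order of level. The flats of level less than $i$ determine $\mathcal A_i$, which has measure at most $2^{-i}$. Every flat of level $i$ must fall in $\mathcal A_i$. The probability of this is at most
$$\prod_l2^{-i(l)}\le2^{(b-J)n}.$$
Summing over level vectors gives $2^{(2b+1-J)n}\le(2^{2b+2}n^{-\alpha})^n$. ∎

It remains to prove the two propositions. The first is the Poisson form of [6, Proposition 2.2].

**Proposition 1.** *Let $\eta$ be a Poisson process with $\operatorname E|\eta|=L<\infty$, and let $\mathcal D$ be a decreasing event of positive probability. Then*
$$\operatorname E\big[\,|\eta|\ \big|\ \mathcal D\big]\le L+\log\Pr(\mathcal D).$$

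*Proof.* Let $G(z)$ be the probability of $\mathcal D$ when the intensity is multiplied by $z$. Then $G(z)=e^{(1-z)L}\operatorname E[\mathbf 1_{\mathcal D}z^{|\eta|}]$, so
$$(\log G)'(1)=\operatorname E\big[\,|\eta|\ \big|\ \mathcal D\big]-L.$$
Write $\eta$ as the union of $t$ independent, identically distributed Poisson processes. If $\mathcal D$ holds for $\eta$, it holds for the union of any $t-1$ of them. The Loomis–Whitney inequality gives $G(1)^{t-1}\le G(1-1/t)^t$. Taking logarithms and letting $t\to\infty$ gives $(\log G)'(1)\le\log G(1)$. ∎

**Proposition 2.** *Let $A_1,\dots,A_r$ be independent, identically distributed matrices in $[-1,1]^{q\times h}$, with density at most $1/s$. With probability at least $c$,*
$$D(A_{i_1},\dots,A_{i_j})\ge c\,s^{\min((j-1)/h,\,1/q)}$$
*for all $2\le j\le r$ and all distinct $i_1,\dots,i_j$.*

*Proof.* Consider first a value of $j$ with $\ell=(j-1)q<h$. For a set $I$ of $\ell$ columns, let $f_I$ be the density of the submatrix $A^I$. The set
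$$E_I=\{f_I>2r\,s^{-\ell/h}\}$$
has volume at most $s^{\ell/h}/(2r)$. Each column belongs to a fraction $\ell/h$ of the sets $I$. By the Loomis–Whitney inequality, the matrices with $A^I\in E_I$ for every $I$ have volume at most $s/(2r)$. They therefore have probability at most $1/(2r)$.

By a union bound and the pigeonhole principle, we can fix a column set $I_j$ for each such $j$ so that the event
$$\{A^{I_j}\notin E_{I_j}\text{ for all such }j\}$$
has probability at least $c$. Condition every $A_i$ on this event, at the cost of a constant factor in probability. The $A_i$ remain independent and have densities at most $C/s$. The submatrices $A_i^{I_j}$ now have densities at most $Cs^{-\ell/h}$.

Fix distinct $i_1,\dots,i_j$ and a number $\tau>0$. We apply Proposition 3 of the Appendix in one of two ways.

- If $\ell<h$, apply it to the submatrices with columns $I_j$. Since $D$ is at least the absolute value of any maximal minor, $D\ge c\tau s^{(j-1)/h}$ except with probability $C\tau^\theta$.
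- If $\ell\ge h$, first append to each matrix $\ell-h$ columns of independent uniform entries from $[0,1]$. This preserves the density bound, and the resulting determinant has absolute value at most $CD$. So $D\ge c\tau s^{1/q}$ except with probability $C\tau^\theta$.

For a small constant $\tau$, all the exceptional events together have probability at most $1/2$. ∎

## 4 Confinement with outliers

A clustering method can tolerate some misplaced midpoints. Let $N_n$ be the number of outliers among $n$ flats.

**Theorem 2.** *Under the assumptions of Theorem 1, for all $n\ge1$ and $0\le m\le n^r$,*
$$c\left(\frac{n+m}{n^r}\right)^{q/\beta}\le\Pr(N_n\le m)^{1/n}\le C\left(\frac{n+m}{n^r}\right)^{q/\beta}.$$

*Proof.* For $m\le n$, the lower bound follows from Theorem 1. For $m>n$, take $R=C(n^r/m)^{1/\beta}$ in (6). By Lemma 1 and Markov's inequality, the last probability in (6) is at least $1/2$.

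For the upper bound, we split the flats at random into groups that contain no outlier. Put
$$\Delta=\frac{r(n+m)}n,\qquad z=\big\lceil(2er\Delta)^{1/(r-1)}\big\rceil.$$
The *rank* $i(l)$ of an index $l$ is the least integer $i\ge0$ such that $P_l$ belongs to at most $2^{(r-1)i}\Delta$ outliers. A flat of rank $i$ belongs to at least $i\Delta$ outliers. So $N_n\le m$ implies $\sum_li(l)\le n$, which leaves at most $4^n$ rank vectors.

Fix one of them, and let $\mathcal E$ be the event that it occurs. Independently of the flats, give each index of rank $i$ a uniformly random color from a palette of $2^iz$ colors. Different ranks use disjoint palettes.

Condition on flats for which $\mathcal E$ holds. An outlier whose indices all have rank $i$ is monochromatic with probability $(2^iz)^{1-r}$. It meets at most $r2^{(r-1)i}\Delta$ outliers. Applying the local lemma to each rank, we find that with probability at least $e^{-n}$ no outlier is monochromatic.

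Now condition instead on the coloring, and let $s$ range over the sizes of the nonempty color classes. By Theorem 1, the probability that no class contains an outlier is
$$\prod\pi_s\le C^n\Big(\prod s^{-s}\Big)^\alpha.$$
For every $y>0$ we have $s^{-s}\le e^yy^{-s}$. Use $y=n/(4^iz)$ for a class of rank $i$. These values of $y$ sum to at most $2n$, so
$$\prod s^{-s}\le e^{2n}\prod_{l=1}^n\frac{4^{i(l)}z}n\le\Big(\frac{4e^2z}n\Big)^n.$$
Comparing the two estimates gives $\Pr(\mathcal E)\le C^n(z/n)^{\alpha n}$. Finally, sum over rank vectors and note that $(z/n)^\alpha\le C((n+m)/n^r)^{q/\beta}$. ∎

## 5 The farthest midpoint

The same lemmas show how far the ball must be enlarged for confinement to become typical. For $n\ge r$ independent flats from $\mu|_\Omega$, let $R_n$ be the largest value of $\operatorname{dist}(0,\operatorname{mid})$ over all $r$-subsets.

**Theorem 3.** *For $R\ge1$,*
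$$1-Cn^rR^{-\beta}\le\Pr(R_n\le R)\le2\exp\big(-c\min(n,n^rR^{-\beta})\big).$$
*Thus $R_n$ is of order $n^{r/\beta}$ in probability. Moreover, $cR^{-\beta}\le\Pr(R_r>R)\le CR^{-\beta}$.*

*Proof.* Lemma 1 and a union bound give $\Pr(R_n>R)\le Cn^rR^{-\beta}$.

For the remaining bounds, rescale by $1/R$. The flats become uniform on a set $\mathcal A\subset\Omega$ of measure $a=R^{-q}$, and $a^{(r-1)/\alpha}=R^{-\beta}$. The event $R_n\le R$ says that the rescaled flats are free.

Apply Lemma 3 with $L=n/2$. The Poisson process has at most $n$ points with probability at least $1/2$. Hence $\Pr(R_n\le R)\le2\Pr(\eta\text{ is free})$, which gives the exponential bound.

Finally, the weight in Lemma 2 has integral at least $c$, and it is at most $CR^\beta$ by (2) with $j=r$. Its support therefore has probability at least $cR^{-\beta}$. ∎

For pairwise midpoints with $k\le d/2$, the farthest one is at distance of order $n^{2/(d-2k+1)}$. A single midpoint has a finite second moment exactly when $d\ge2k+2$. For invariant random flats, the bounded-variance assertion in [7, Lemma 1] therefore needs this restriction.

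## 6 Discussion

The closest earlier results concern the plane. After Sulanke [20], Gates [10] gave upper and lower bounds for the probability that $n$ random chords of a disk all cross. In that case his bounds are more precise than Theorem 1. Martirosyan and Ohanyan [16] computed the distribution of the number of crossings of four lines inside a convex domain.

In higher dimensions, Kendall and Moran [14] and Santaló [17] computed the probability that one intersection meets the body, which is our case $n=r$. Dare, Kiderlen and Thäle [8] found an exact law, with a power tail, for the distance to the intersection of a random linear subspace and a random flat. Distances and midpoints of Poisson flats were studied by Schulte and Thäle [19] and by Hug, Thäle and Weil [12]. These works do not address the simultaneous confinement of all midpoints.

In form, Theorem 1 resembles Bárány's estimate [4] for the probability that random points are in convex position. It also resembles Brightwell's estimate [5] for the probability that they form an antichain.

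The container method is due to Balogh, Morris and Samotij [2] and to Saxton and Thomason [18]. Balogh and Solymosi [3] applied it to points in general position. Lemma 4 and Proposition 1 are continuous versions of arguments of Campos and Samotij [6]. The new geometric input is Lemma 2. It loses only a constant factor for every measurable set of flats, which is why Theorem 1 has no logarithmic factors.

Gressman [11] proved that the mean of $|\det(A-A')|$ over pairs from a set $E$ of $q\times q$ matrices is at least $c|E|^{1/q}$. His theory also covers determinants with several blocks. We need many determinants to be large at once, so Proposition 3 gives a bound that holds with probability close to one. Its use of Cramer's rule and Bézout's theorem follows ideas in [11].

## 7 Conclusion

We determined, up to a factor $e^{O(n)}$, the probability that all midpoints or intersections of $n$ random flats meet a convex body. The same holds with any prescribed number of exceptions. At this precision, no arrangement does better than sending every flat through one small ball.

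The dimension is fixed throughout, and we did not optimize the constants. We have not shown that $n^\alpha\pi_n^{1/n}$ converges in general. The existence of this limit, and the shape of a typical confined arrangement, remain open.

## Appendix: The probability of a small determinant

**Proposition 3.** *Let $j\ge2$ and $\ell=(j-1)q$. Let $A_1,\dots,A_j$ be independent random $q\times\ell$ matrices with densities at most $1/s$. There are $C,\theta>0$, depending only on $j$ and $q$, such that for all $\tau>0$,*
$$\Pr\big(|\det M(A_1,\dots,A_j)|\le\tau s^{1/q}\big)\le C\tau^\theta.$$

*Proof.* Write $M=M(A_1,\dots,A_j)$, $\Phi=\det M$ and $N=q\ell$. Multiplying all matrices by $s^{-1/N}$ reduces the claim to $s=1$. Since $\Phi\ne0$ almost surely, it suffices to prove
$$p:=\Pr(t<|\Phi|\le2t)\le Ct^\theta\qquad(t>0)$$
and to sum over $t=\tau/2,\tau/4,\dots$.

*The mixed Hessian.* At a point where $\Phi\ne0$, let $\mathcal H$ be the Hessian of $\log|\Phi|$ with its $j$ diagonal $N\times N$ blocks replaced by zero. We claim that
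$$|\det\mathcal H|=c\,|\Phi|^{-2qj}.\tag{7}$$
For a direction $(X_1,\dots,X_j)$, write $X_iM^{-1}=(Y_{i2},\dots,Y_{ij})$ in $q\times q$ blocks. The second derivative of $\log|\Phi|$ in this direction is
$$-\operatorname{tr}\big[(M(X_1,\dots,X_j)M^{-1})^2\big]=-\sum_{i,l\ge2}\operatorname{tr}\big[(Y_{il}-Y_{1l})(Y_{li}-Y_{1i})\big].$$
Discard the terms that involve only one $X_i$, and set $Y_{i1}=-\sum_{l\ge2}Y_{il}$ for $i\ge2$. What remains is
$$-\sum_{1\le i\ne l\le j}\operatorname{tr}(Y_{il}Y_{li}).$$
This is a fixed nondegenerate quadratic form. For each $i$, the blocks $(Y_{il})_{l\ne i}$ are linear coordinates for $X_i$, with Jacobian $\pm\Phi^{-q}$. This proves (7).

*Adapted coordinates.* Let $v(A)\in\mathbb R^b$ list all monomials of degree at most $\ell$ in the entries of $A$. Then $\Phi$ is a multilinear form in $v(A_1),\dots,v(A_j)$.

Take independent copies $A_i^0,\dots,A_i^b$ of each $A_i$. Apply Jensen's inequality once for each $i$. With probability at least $p^{(b+1)^j}$, all $(b+1)^j$ choices of one copy of each matrix satisfy $t<|\Phi|\le2t$.

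Almost surely, any $b$ of the vectors $v(A_i^0),\dots,v(A_i^b)$ form a basis. Choose $b$ of them whose determinant is largest in absolute value. By Cramer's rule, the remaining vector has all coordinates in $[-1,1]$ in this basis. By symmetry, we may require the remaining vector to be $v(A_i^0)$ for every $i$, at the cost of a factor $(b+1)^{-j}$.

Fix the copies with positive superscripts so that the conditional probability of all these requirements is at least $cp^{(b+1)^j}$. Let $u_i(A)$ be the coordinate vector of $v(A)$ in the basis $v(A_i^1),\dots,v(A_i^b)$. Then $\Phi$ is a multilinear form in $u_1(A_1),\dots,u_j(A_j)$ whose coefficients have absolute value at most $2t$. Since the densities are at most $1$, the set
$$E=\{(A_1,\dots,A_j):t<|\Phi|\le2t,\ \|u_i(A_i)\|_\infty\le1\text{ for all }i\}$$
has volume
$$|E|\ge cp^{(b+1)^j}.\tag{8}$$

*The volume of $E$.* The derivative $u_i'$ is injective, because $v$ includes the linear monomials. Put $G_i=(u_i')^{\mathsf T}u_i'$ and $J_i=(\det G_i)^{1/2}$.

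Let $X$ and $X'$ be directions in the variables $A_i$ and $A_l$, where $i\ne l$. On $E$, multilinearity gives
$$|\partial_X\Phi|\le Ct\|u_i'X\|,\qquad|\partial_X\partial_{X'}\Phi|\le Ct\|u_i'X\|\,\|u_l'X'\|.$$
Since $|\Phi|>t$, it follows that
$$\big|\partial_X\partial_{X'}\log|\Phi|\big|\le C\|u_i'X\|\,\|u_l'X'\|.$$
So all the blocks $G_i^{-1/2}\mathcal H_{il}G_l^{-1/2}$ are bounded, and $|\det\mathcal H|\le C\prod_iJ_i^2$. By (7),
$$\prod_iJ_i(A_i)\ge ct^{-qj}\quad\text{on }E.\tag{9}$$

By the Cauchy–Binet formula, $J_i$ is at most the sum of the absolute values of the $N\times N$ minors of $u_i'$. Each minor is the Jacobian of a polynomial map $\mathbb R^N\to\mathbb R^N$ of degree at most $\ell$. By Bézout's theorem, any point has at most $\ell^N$ preimages at which this Jacobian is nonzero. The change of variables formula therefore gives
$$\int_{\{\|u_i\|_\infty\le1\}}J_i(A)\,dA\le\binom bN(2\ell)^N.$$
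Integrating (9) over $E$ now gives $|E|\le Ct^{qj}$. Together with (8), this yields $p\le Ct^\theta$ with $\theta=qj/(b+1)^j$. ∎
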